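\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\us}{u^\star}
\newcommand{\ys}{y^\star}
\allowdisplaybreaks

\begin{document}

\title{Violation-Free Receive Scaling with Optimal Privacy Regret in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning, receiver noise protects the data of the devices and slows down training. We study the online choice of receive scaling factors that minimizes R\'enyi differential privacy (RDP) leakage under a long-term convergence constraint. For this problem, the regret bound of the AdaScale algorithm of Moradi Kalarde et al.\ vanishes only when its violation bound diverges. We give an algorithm, PaceScale, that meets the constraint exactly and needs no tuning. On every channel sequence, its time-averaged dynamic regret over $T$ rounds is $\mathcal O(\Gamma/T)$, where $\Gamma$ is a quadratic measure of how unevenly the offline optimum spends its noise budget. The expected regret is therefore $\mathcal O(\log T/T)$ for every i.i.d.\ channel law and for Gauss--Markov fading, $\mathcal O(\log^2T/T)$ for Clarke--Jakes fading, and $o(1)$ for every stationary ergodic channel. Matching lower bounds determine the minimax regret for every regular profile of unevenness, and the optimal rate for every non-constant i.i.d.\ law. If a violation of $K$ times the budget is tolerated, the algorithm also has regret $\mathcal O(\mathrm e^{-K})$ on all sequences, against $\mathcal O(1/K)$ in the AdaScale bound. This exponent is optimal.
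\end{abstract}

\section{Introduction}

Federated learning (FL) trains a model on data that remain at the edge devices \cite{mcmahan}. With over-the-air (OTA) aggregation, the wireless channel adds up the local gradients, and the server rescales the noisy sum. The noise left after rescaling provides differential privacy \cite{liu}, but it also perturbs the model update. The receive scaling factors thus decide how a limited amount of tolerable noise is divided among the training rounds.

Moradi Kalarde, Liang, Dong, Eldemerdash Ahmed, and Cheng \cite{source} posed this as the online minimization of R\'enyi differential privacy (RDP) leakage under a long-term convergence constraint. For channel gains bounded above, their algorithm AdaScale has time-averaged dynamic regret and constraint violation
\begin{equation}\label{eq:old}
\mathcal O\big(T^{\max\{1-\beta,(1-\beta)/2\}}\big)
\quad\text{and}\quad
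\mathcal O\big(T^{(\beta-1)/2}\big),
\end{equation}
respectively, where $\beta$ is a design parameter. No $\beta$ makes both bounds vanish, even under the i.i.d.\ fading used in their experiments.

Two obstacles stand in the way of a better guarantee. First, as we will prove, regret and violation cannot both vanish on all channel sequences. A useful bound for a feasible algorithm must therefore depend on the sequence. Second, known logarithmic regret bounds for related allocation problems rely on independent inputs and regularity of their distribution. Fading may be correlated, and its distribution is unknown to the server.

We address both with a deterministic analysis. Let $\nu$ be the noise budget per round, and let $S_t$ be the amount by which the spending of the offline optimum in the first $t$ rounds exceeds $\nu t$. Our bounds are expressed through
\begin{equation}\label{eq:Gamma}
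\Gamma\triangleq\sum_{t=1}^{T-1}\min\Big\{1,\Big(\frac{S_t}{\nu\min\{t,T-t\}}\Big)^2\Big\}.
\end{equation}
The paper establishes the following results.
\begin{itemize}
\item We design PaceScale, which has zero violation and dynamic regret $\mathcal O(\Gamma/T)$ on every channel sequence (Theorems~\ref{thm:vio} and~\ref{thm:main}). It needs no knowledge of $\Gamma$ and no bound on the channel gains. The guarantee holds for each device and each integer RDP order simultaneously.
\item We deduce vanishing regret with zero violation for all stationary ergodic channels (Corollary~\ref{cor:random}). The rate is $\mathcal O(\log T/T)$ for exchangeable channels, uniformly over their laws. We also obtain explicit rates for correlated Rayleigh fading.
\item We prove that the dependence on $\Gamma$ is optimal over every class of sequences defined by a regular envelope on $|S_t|$, and that $\log T/T$ is optimal for each non-constant i.i.d.\ law (Theorem~\ref{thm:lower}).
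\item With an optional second stage and violation at most $K\nu$, the regret is also $\mathcal O(\mathrm e^{-K})$ on all sequences. At the violation level of \eqref{eq:old} with $\beta>1$, this replaces $T^{(1-\beta)/2}$ by $\exp(-T^{(\beta-1)/2})$. The exponent in $K$ cannot be improved (Proposition~\ref{prop:exp}).
\end{itemize}

\section{Related Work}

Liu and Simeone \cite{liu} optimized the power allocation of private OTA FL offline, and used predictions to apply it online. The formulation studied here is that of \cite{source}, and \eqref{eq:old} is the best guarantee for it that we know. We will see that it is a water-filling problem. Online water-filling for throughput was studied through competitive ratios in \cite{buchbinder}.

The problem is also a case of online resource allocation, where regret is usually reported as a total over the rounds. Dual mirror descent has total regret $\mathcal O(\sqrt T)$ for i.i.d.\ inputs and, up to a logarithmic factor, for ergodic Markov inputs \cite{balseiro}. Re-solving with the remaining budget gives logarithmic or nearly logarithmic regret for i.i.d.\ inputs under growth conditions \cite{liye,bray,ma}, and those works also prove logarithmic lower bounds. Lyu \cite{lyu} attains $\mathcal O(\log T)$ for non-degenerate i.i.d.\ linear programs with step sizes of order $1/\min\{t,T-t\}$. Our algorithm shares with these methods the use of an empirical optimum, budget feedback, and this two-sided time scale. They cover more general allocation problems, and the i.i.d.\ rate alone is to be expected from them. Our contribution is a bound that holds on each individual sequence and has this rate as one consequence.

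The closest sequence-dependent result is that of Braverman et al.\ \cite{braverman}. They obtain total regret $\mathcal O(D\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within a given distance $D$ of a plan. With $D=\max_t|S_t|/\nu$ we always have $\Gamma\le2\int_0^\infty\min\{1,D^2/x^2\}\,dx=4D$. However, $\Gamma$ can be far smaller. Under i.i.d.\ fading, $D$ is of order $\sqrt T$ while $\E\Gamma=\mathcal O(\log T)$.

That regret and violation need not vanish together is known for other long-term constraints \cite{mannor}. The exponential price in our second stage is taken from online knapsack algorithms \cite{zhou,sun}. The martingale multipliers in our lower bounds follow the idea of information relaxation \cite{brown}.

\section{Preliminaries}

\subsection{FL System}
A server and $M$ devices minimize $f=\frac1M\sum_mf_m$ over models $\mathbf w\in\mathbb R^d$ in rounds $t=1,\dots,T$, where $T\ge2$ is known. In each round, device $m$ includes each of its samples in a batch independently with probability $q_m\in(0,1]$. It forms $\mathbf g_{m,t}$, the sum of the sample gradients divided by the expected batch size $B_m$. Each sample gradient has norm at most $G$.

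\subsection{Differential Privacy}
A mechanism is $(\alpha,\varepsilon)$-RDP if its output laws on neighboring datasets have R\'enyi divergence of order $\alpha$ at most $\varepsilon$. These parameters add under composition \cite{mironov}. For an integer $\alpha\ge2$, the sampled Gaussian mechanism with sampling rate $q$ and ratio $\sigma$ of noise standard deviation to sensitivity is $(\alpha,\rho_\alpha(q,\sigma))$-RDP \cite{sgm}, where
\begin{equation}\label{eq:rho}
\rho_\alpha(q,\sigma)=\frac1{\alpha-1}\ln\sum_{k=0}^\alpha\binom\alpha k(1-q)^{\alpha-k}q^k\exp\Big(\frac{k^2-k}{2\sigma^2}\Big).
\end{equation}

\section{System Model and Problem Formulation}

\subsection{FedSGD with OTA Aggregation}
We use the model of \cite{source}. In round $t$, the server observes the channels $h_{m,t}\ne0$ and chooses a scaling factor $\eta_t>0$. Device $m$ sends $\sqrt{\eta_t}\,\mathbf g_{m,t}/(Mh_{m,t})$. After rescaling, the server holds $\frac1M\sum_m\mathbf g_{m,t}$ plus Gaussian noise of variance $\sigma_n^2/(2\eta_t)$ per coordinate, and takes a gradient step of size $\lambda$. The transmit power limit $P_{\max}$ imposes $\eta_t\le x_{\max}h_{\min,t}^2$, where
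\[
x_{\max}=\frac{P_{\max}dM^2}{G^2},\qquad h_{\min,t}^2=\min_m\frac{|h_{m,t}|^2}{1+(1-q_m)/B_m}.
\]
We work with the \emph{noise} $v_t$ and the \emph{floor} $b_t$,
\[
v_t\triangleq\frac{d\sigma_n^2}{\eta_t},\qquad b_t\triangleq\frac{d\sigma_n^2}{x_{\max}h_{\min,t}^2},\qquad \bar b\triangleq\frac1T\sum_tb_t .
\]
The power limit then reads $v_t\ge b_t$. The floors form an arbitrary positive sequence that does not depend on the data or on the randomness of training.

Suppose that each $f_m$ is $L$-smooth, that $f$ has minimum value $f^\star$, and that the sample gradients are unbiased with variance at most $A_1\|\nabla f_m\|^2+A_2$. Suppose also that $\frac1M\sum_m\|\nabla f_m-\nabla f\|^2\le C_1\|\nabla f\|^2+C_2$ and $\lambda\le1/(4L(C_1+1)(A_1+1))$. Then \cite[Theorem~1]{source} states that
\begin{equation}\label{eq:conv}
\frac1T\sum_t\E\|\nabla f(\mathbf w_t)\|^2\le\frac{2(f(\mathbf w_1)-f^\star)}{\lambda T}+2L\lambda\big(2C_2(A_1+1)+A_2\big)+\frac{L\lambda}{2T}\sum_tv_t .
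\end{equation}

\subsection{RDP Leakage Calculation}
The noise multiplier of device $m$ is $MB_m\sqrt{v_t/(2d)}/G$. The leakage of round $t$, summed over the devices, is thus $\psi(v_t)$, where
\begin{equation}\label{eq:psi}
\psi(v)\triangleq\sum_{m=1}^M\rho_\alpha\Big(q_m,\frac{MB_m}{G}\sqrt{\frac v{2d}}\Big).
\end{equation}
Our decisions depend only on the channels, so these leakages add up for each channel realization. Write $g\triangleq-\psi'$.

\begin{lemma}[Curvature of the leakage]\label{lem:curv}
There are constants $0<\Lambda_0\le\Lambda<\infty$, independent of $T$ and of the channels, such that
\begin{align*}
\psi''(v)&\ge2\Lambda_0/v^3,& g(v)&\ge\Lambda_0/v^2 &&\text{for }v>0,\\
\psi''(v)&\le2\Lambda/v^3,& g(v)&\le\Lambda/v^2 &&\text{for }v\ge\nu/2.
\end{align*}
Moreover, $\psi(v)\to0$ as $v\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:rho}, $\psi(v)=F(1/v)$, where $F$ is a positive combination of log-sum-exp functions. Hence $F$ is smooth and convex, with $F(0)=0$ and $F'(0)=\alpha\sum_mq_m^2dG^2/(MB_m)^2>0$. With $x=1/v$, we have $v^2g(v)=F'(x)$ and $v^3\psi''(v)=2F'(x)+xF''(x)$. Take $\Lambda_0=F'(0)$ and $\Lambda=\max_{0\le x\le2/\nu}\big(F'(x)+xF''(x)/2\big)$.
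\end{proof}

\subsection{Problem Formulation}
For a budget $\nu>0$ that controls the last term of \eqref{eq:conv}, problem (28) of \cite{source} is, in our variables,
\begin{equation}\label{eq:problem}
\min_{\{v_t\}}\ \frac1T\sum_t\psi(v_t)\qquad\text{s.t.}\qquad\frac1T\sum_t(v_t-b_t)\le\nu,\qquad v_t\ge b_t\ \ \forall t .
\end{equation}
We call $v_t-b_t$ the \emph{spending} in round $t$. An online algorithm chooses $v_t\ge b_t$ knowing $b_1,\dots,b_t$. With $\{v_t^\star\}$ the offline optimum, its dynamic regret and constraint violation are those of \cite{source}:
\[
\Reg\triangleq\frac1T\sum_t\big(\psi(v_t)-\psi(v_t^\star)\big),\qquad
\Vio\triangleq\frac1T\sum_t(v_t-b_t)-\nu .
\]

\section{Adaptive Receive Scaling Design}

\subsection{Problem Reformulation via Water-Filling}
Let $x^+=\max\{x,0\}$. Define the \emph{water level} $\hat u_t$ of the first $t$ rounds as the unique solution of
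\begin{equation}\label{eq:level}
\sum_{s=1}^t(\hat u_t-b_s)^+=\nu t .
\end{equation}
Put $\us\triangleq\hat u_T$ and $\ys_t\triangleq(\us-b_t)^+$. Since $u-b\le(u-b)^+\le u$ for $u,b>0$, we have $\nu\le\us\le\nu+\bar b$.

\begin{proposition}\label{prop:wf}
The solution of \eqref{eq:problem} is $v_t^\star=b_t+\ys_t=\max\{b_t,\us\}$.
\end{proposition}
\begin{proof}
This schedule uses the whole budget. By strict convexity, it uniquely minimizes the Lagrangian $\sum_t(\psi(v_t)+g(\us)v_t)$ over $v_t\ge b_t$, and $g(\us)>0$.
\end{proof}

For a level $u>0$ and $v\ge b_t$, define the Lagrangian gap
\[
\ell_t(v;u)\triangleq\int_{\max\{b_t,u\}}^v\big(g(u)-g(x)\big)\,dx\ \ge0 .
\]
Then $\ell_t(v_t^\star;\us)=0$, and every schedule satisfies
\begin{equation}\label{eq:identity}
T\big(\Reg+g(u)\Vio\big)=\sum_t\big(\ell_t(v_t;u)-\ell_t(v_t^\star;u)\big).
\end{equation}
The next fact takes the place of a growth condition on the channel law.

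\begin{lemma}[Level comparison]\label{lem:level}
For $u,\theta,b>0$, the difference $e=(\theta u-b)^+-(u-b)^+$ satisfies
\[
(\theta-1)e\ge0,\qquad|\theta-1|(u-b)^+\le|e|\le|\theta-1|u .
\]
Consequently, if $W(u)=\sum_{s\le t}(u-b_s)^+$ is positive, then $u'/u$ lies between $1$ and $W(u')/W(u)$ for every $u'>0$.
\end{lemma}
\begin{proof}
The positive part is nondecreasing and $1$-Lipschitz. Also, $(\theta u-b)^+$ is at least $\theta(u-b)^+$ when $\theta\ge1$, and at most $\theta(u-b)^+$ when $\theta\le1$. Summing these inequalities with $\theta=u'/u$ gives the last claim.
\end{proof}

\subsection{Proposed Algorithm}
PaceScale takes a violation allowance $K\ge0$ and sets $v_t=b_t+y_t+z_t$. The two increments come from two stages.

\subsubsection{Pacing stage}
Let $n_t\triangleq\min\{t,T-t\}$. We keep a virtual queue that may be negative,
\begin{equation}\label{eq:queue}
Q_0=0,\qquad Q_t=Q_{t-1}+y_t-\nu .
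\end{equation}
For $t<T$, we fill to the level $\hat u_t$, corrected by the queue \emph{after} the current decision:
\begin{equation}\label{eq:rule}
y_t=(u_t-b_t)^+,\qquad u_t=\max\Big\{\frac\nu2,\ \hat u_t\Big(1-\frac{2Q_t}{\nu n_t}\Big)\Big\}.
\end{equation}
Since $u_t$ is nonincreasing in $y_t$, these equations have a unique solution. With $\gamma_t=2\hat u_t/(\nu n_t)$, it is
\begin{equation}\label{eq:closed}
y_t=\max\Big\{0,\ \frac\nu2-b_t,\ \frac{\hat u_t-b_t-\gamma_t(Q_{t-1}-\nu)}{1+\gamma_t}\Big\}.
\end{equation}
In the last round we set $y_T=\nu-Q_{T-1}$ and define $u_T=b_T+y_T$.

\subsubsection{Top-up stage}
Let $Z_t=\sum_{s\le t}z_s$, and define the price
\[
P(Z)\triangleq g(\nu/2)\exp\big(\max\{1,Z/(\nu T)\}-K\big).
\]
We choose
\begin{equation}\label{eq:topup}
z_t=\min\{z\ge0:\ g(b_t+y_t+z)\le P(Z_{t-1}+z)\}.
\end{equation}
Thus $g(v_t)\le P(Z_t)$, with equality if $z_t>0$. This stage has no effect on the pacing stage.

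\begin{algorithm}[t]
\caption{PaceScale at round $t$}
\begin{algorithmic}[1]
\STATE Observe $b_t$ and compute $\hat u_t$ from \eqref{eq:level}.
\STATE Compute $y_t$ from \eqref{eq:closed}, or set $y_T=\nu-Q_{T-1}$ if $t=T$. Update $Q_t$ by \eqref{eq:queue}.
\STATE Compute $z_t$ from \eqref{eq:topup}. (It is zero if $K=0$.)
\STATE Announce $\eta_t=d\sigma_n^2/(b_t+y_t+z_t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}
If the floors are stored in a balanced search tree with subtree counts and sums, then $\hat u_t$ is found in $\mathcal O(\log T)$ operations. The rest of the pacing stage is in closed form. The top-up stage, when used, requires one scalar root search.

\section{Theoretical Performance Analysis}

Our drift analysis tracks the difference between the spending of the pacing stage and that of the offline optimum. We first bound the queue and the violation.

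\subsection{Upper Bound on Virtual Queue}
\begin{lemma}\label{lem:queue}
For all $1\le t\le T$, we have $Q_t\le\nu n_t/2$, $y_t=(u_t-b_t)^+$, and $b_t+y_t\ge u_t\ge\nu/2$. Moreover, $Q_T=0$.
\end{lemma}
\begin{proof}
Use induction on $t<T$, starting from $Q_0=n_0=0$. If $u_t>\nu/2$, then $1-2Q_t/(\nu n_t)>0$ by \eqref{eq:rule}. Otherwise $y_t\le\nu/2$, and $Q_t\le\nu(n_{t-1}-1)/2\le\nu n_t/2$. In particular, $Q_{T-1}\le\nu/2$, so $y_T\ge\nu/2$. The other claims follow from the definitions.
\end{proof}

\subsection{Constraint Violation Bound}
\begin{theorem}[Constraint violation]\label{thm:vio}
On every channel sequence, PaceScale satisfies $\Vio\le K\nu$. If $K=0$, then $z_t=0$ for all $t$ and $\Vio=0$.
\end{theorem}
\begin{proof}
Since $Q_T=0$, we have $\Vio=Z_T/T$. Whenever $z_t>0$, we have $P(Z_t)=g(v_t)<g(\nu/2)$, and hence $Z_t<K\nu T$.
\end{proof}

\subsection{Upper Bound on Drift}
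Let $S_t=\sum_{s\le t}(\ys_s-\nu)$. Put $\delta_t=|S_t|/(\nu n_t)$ for $0<t<T$, and $\delta_0=\delta_T=0$. Then $\Gamma=\sum_t\min\{1,\delta_t^2\}$, as in \eqref{eq:Gamma}.

\begin{definition}
Round $t$ is \emph{regular} if $\delta_t\le1/32$. Let $N=0$ if all rounds are regular, and $N=1+\max\{n_t:t\text{ is not regular}\}$ otherwise.
\end{definition}

\begin{lemma}[Location of irregular rounds]\label{lem:N}
$N\le2^{21}\Gamma$.
\end{lemma}
\begin{proof}
Suppose $|S_t|>\nu n_t/32$, and let $k=\lfloor n_t/64\rfloor$. The sequence $S$ decreases by at most $\nu$ per round. Hence $|S_s|\ge\nu n_t/64$ for all $s\in[t,t+k]$ if $S_t>0$, and for all $s\in[t-k,t]$ if $S_t<0$. These $k+1$ rounds have $1\le n_s\le2n_t$, so $\delta_s\ge2^{-7}$. Thus $\Gamma\ge2^{-14}(k+1)\ge2^{-20}n_t\ge2^{-21}(n_t+1)$.
\end{proof}

Define
\[
e_t=y_t-\ys_t,\qquad E_t=\sum_{s\le t}e_s=Q_t-S_t,\qquad\theta_t=\frac{u_t}{\us},\qquad p_t=\clip(\theta_t-1),
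\]
where $\clip$ is the projection onto $[-\frac12,\frac12]$. Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:sector}
p_te_t\ge0,\qquad|e_t|\ge|p_t|\ys_t,\qquad\text{and}\qquad|e_t|\le2\us|p_t|\ \text{ if }\theta_t\le2 .
\end{equation}
Let $R_t=\sum_{s>t}\ys_s=\nu(T-t)-S_t$ be the budget that the offline optimum has left, and let $H_t=\min\{\nu t,R_t\}\ge0$. Then
\begin{equation}\label{eq:clock}
H_{t-1}-H_t\le\ys_t,\qquad|H_t-\nu n_t|\le|S_t| .
\end{equation}
We measure $E_t$ against $H_t$ because $H_t$ shrinks only in rounds where the optimum spends. By \eqref{eq:sector}, the spending in those rounds responds to a change of level. Our two potentials are
\[
\Phi_t\triangleq\max_{|\pi|\le1/2}\Big(-\pi E_t-\frac{H_t\pi^2}4\Big),\qquad\Psi_t\triangleq\Big(E_t-\frac{H_t}8\Big)^+ .
\]
Note that $0\le\Phi_t\le|E_t|/2$. In a regular round $1\le t<T$, we have $H_t>0$, and the maximum is attained at $\pi_t\triangleq\clip(-2E_t/H_t)$. For $t=T$, we have $E_T=H_T=0$, so $\pi_T\triangleq p_T$ is a maximizer. The algorithm cannot compute $\pi_t$, but it comes close.

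\begin{lemma}[Feedback error]\label{lem:mismatch}
In a regular round $t\ge1$, we have $|p_t-\pi_t|\le4\delta_t$. If also $\theta_t>2$, then $p_t=\pi_t$.
\end{lemma}
\begin{proof}
We may assume $t<T$. Put
\[
x=-\frac{2Q_t}{\nu n_t},\qquad x'=-\frac{2E_t}{\nu n_t},\qquad r=\frac{\us}{\hat u_t},\qquad r'=\frac{H_t}{\nu n_t}.
\]
Then $|x-x'|=2\delta_t$, and $|r'-1|\le\delta_t$ by \eqref{eq:clock}. By Lemma~\ref{lem:level}, $r$ lies between $1$ and $1+S_t/(\nu t)$, so $|r-1|\le\delta_t$. Since $\nu/(2\us)\le1/2$, the lower limit $\nu/2$ in \eqref{eq:rule} does not affect $p_t$. Hence
\[
p_t=\clip\big((1+x)/r-1\big),\qquad\pi_t=\clip(x'/r').
\]
For all $a\ge0$ and $c,r>0$, we have $|\min\{a/r,c\}-\min\{a,c\}|\le c|r-1|$. Taking $c=3/2$ and $a=1+x$, which is nonnegative by Lemma~\ref{lem:queue}, gives $|p_t-\clip(x)|\le3\delta_t/2$. Taking $c=1/2$, $a=|x'|$ and $r'$ in place of $r$ gives $|\pi_t-\clip(x')|\le\delta_t/2$. The first claim follows from the triangle inequality.

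If $\theta_t>2$, then $1+x>2r\ge2-2\delta_t$. Thus $x'>1-4\delta_t\ge7/8>r'/2$, and $\pi_t=1/2=p_t$.
\end{proof}

\begin{lemma}[One-slot drift bounds]\label{lem:drift}
In a regular round $t\ge1$,
\begin{align}
\Phi_t-\Phi_{t-1}&\le-\tfrac14p_te_t+40\us\delta_t^2,\label{eq:drift1}\\
\Psi_t-\Psi_{t-1}&\le-\tfrac34|e_t|\,\mathbf 1\{\theta_t<\tfrac12\}.\label{eq:drift2}
\end{align}
\end{lemma}
\begin{proof}
Let $\Delta=|p_t-\pi_t|\le4\delta_t\le1/8$. Using $\pi_t$ as a candidate in the definition of $\Phi_{t-1}$, and then \eqref{eq:clock}, we get
\[
\Phi_t-\Phi_{t-1}\le-\pi_te_t+\tfrac14\ys_t\pi_t^2\le-p_te_t+\Delta|e_t|+\tfrac12\ys_tp_t^2+\tfrac12\us\Delta^2 .
\]
By \eqref{eq:sector}, $\ys_tp_t^2\le p_te_t$. We also have $\Delta|e_t|\le\frac14p_te_t+2\us\Delta^2$. This is clear if $\Delta=0$. If $\Delta>0$, then $\theta_t\le2$ by Lemma~\ref{lem:mismatch}, so it follows from $\Delta|e_t|\le e_t^2/(8\us)+2\us\Delta^2$ and \eqref{eq:sector}. The drift is therefore at most $-\frac14p_te_t+\frac52\us\Delta^2$, which proves \eqref{eq:drift1}.

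For \eqref{eq:drift2}, observe from \eqref{eq:clock} that
\begin{equation}\label{eq:Psi}
\Psi_t-\Psi_{t-1}\le e_t+\ys_t/8\qquad\text{whenever }E_t\ge H_t/8 .
\end{equation}
Suppose $\theta_t<1/2$. Then $p_t=-1/2$ and $\pi_t\le-3/8$, which forces $E_t\ge H_t/8$ if $t<T$. For $t=T$, this inequality holds as $0\ge0$. By \eqref{eq:sector}, $e_t\le0$ and $\ys_t\le2|e_t|$, so \eqref{eq:Psi} gives \eqref{eq:drift2}.

Now suppose $\theta_t\ge1/2$. If $\Psi_t=0$, there is nothing to prove. If $\Psi_t>0$, then $t<T$ and $\pi_t\le-1/4$. Hence $p_t\le-1/8$ and $e_t\le-\ys_t/8$, and \eqref{eq:Psi} again gives \eqref{eq:drift2}.
\end{proof}

\subsection{Dynamic Regret Bound}
\begin{theorem}[Dynamic regret]\label{thm:main}
For every $K\ge0$ and every channel sequence, PaceScale satisfies
\begin{equation}\label{eq:main}
\Reg\le\frac{\Lambda\,(320\,\Gamma+22N)}{\us T}\le\frac{C\Lambda}{\us}\cdot\frac\Gamma T,
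\end{equation}
where $C\le2^{26}$ is an absolute constant and $\us\ge\nu$. It also satisfies
\begin{equation}\label{eq:exp}
\Reg\le\frac{11\Lambda}{\nu}\,\mathrm e^{-K},
\end{equation}
and $\Reg\le0$ if $K\ge\ln(11\Lambda/\Lambda_0)+2\ln(\us/\nu)$.
\end{theorem}
\begin{proof}
The top-up stage can only reduce the leakage, so for \eqref{eq:main} we may take $v_t=b_t+y_t=\max\{b_t,u_t\}$. Let
\[
J=\sum_tp_te_t,\qquad J'=\sum_{t:\,\theta_t<1/2}|e_t| .
\]

\emph{Step 1: the regret in terms of $J$ and $J'$.} By \eqref{eq:identity}, $T\Reg=\sum_t\ell_t$, where $\ell_t=\ell_t(v_t;\us)$. Lemma~\ref{lem:curv} gives $|g(\us)-g(x)|\le\Lambda|(\us)^{-2}-x^{-2}|$ for $x\ge\nu/2$. If $e_t>0$, the interval of integration has length $e_t$ and lies in $[\us,u_t]$, so
\[
\ell_t\le\frac{\Lambda e_t(1-\theta_t^{-2})}{(\us)^2}\le\frac{2\Lambda p_te_t}{(\us)^2}.
\]
If $e_t<0$, then $u_t\le v_t<v_t^\star=\us$, so
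\[
\ell_t\le\frac{\Lambda|e_t|}{\us}\Big(\frac1{v_t}-\frac1{\us}\Big)\le\frac{\Lambda|e_t|}{\us}\Big(\frac1{u_t}-\frac1{\us}\Big).
\]
This is at most $2\Lambda p_te_t/(\us)^2$ if $\theta_t\ge1/2$, and is always at most $2\Lambda|e_t|/(\nu\us)$. Hence
\begin{equation}\label{eq:JJ}
T\Reg\le\frac{2\Lambda J}{(\us)^2}+\frac{2\Lambda J'}{\nu\us}.
\end{equation}

\emph{Step 2: summing the drift.} We claim that
\begin{equation}\label{eq:claim}
J\le160\us\Gamma+6\nu N,\qquad J'\le5\nu N .
\end{equation}
Each round contributes at most $(y_t+\ys_t)/2$ to $J$ and at most $\ys_t$ to $J'$. Thus $J,J'\le\nu T$, which proves the claim if $2N\ge T$.

Otherwise, put $\tau=T-N$. All rounds from $N$ to $\tau$ are regular. In particular, the optimum spends at most $\frac{33}{32}\nu N$ in the first $N$ rounds, and $R_\tau\le\frac{33}{32}\nu N$. By Lemma~\ref{lem:queue}, the algorithm spends at most $\frac32\nu N$ in the first $N$ rounds. Hence $|E_N|\le\frac32\nu N$, $\Phi_N\le\frac34\nu N$, and $\Psi_N\le\frac32\nu N$. In the last $N$ rounds, the algorithm spends $R_\tau-E_\tau$. Therefore
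\begin{align*}
\sum_{t\le N}p_te_t&\le\tfrac{81}{64}\nu N,\\
\sum_{N<t\le\tau}p_te_t&\overset{(a)}\le3\nu N-4\Phi_\tau+160\us\Gamma,\\
\sum_{t>\tau}p_te_t&\le R_\tau-\tfrac12E_\tau\overset{(b)}\le\Phi_\tau+\tfrac{17}{16}R_\tau,
\end{align*}
where (a) sums \eqref{eq:drift1}, and (b) uses the candidate $\pi=1/2$ in $\Phi_\tau$ together with $H_\tau\le R_\tau$. Adding the three lines bounds $J$ as claimed. Likewise, \eqref{eq:drift2} gives $J'\le\frac{33}{16}\nu N+\frac43\Psi_N\le5\nu N$.

Now \eqref{eq:main} follows from \eqref{eq:JJ}, \eqref{eq:claim}, $\nu\le\us$, and Lemma~\ref{lem:N}.

\emph{Step 3: the top-up stage.} We return to $v_t=b_t+y_t+z_t$ and use the threshold argument of \cite{zhou,sun}. By convexity, $y_t\ge0$, and \eqref{eq:topup},
\[
\psi(v_t)-\psi(v_t^\star)\le g(v_t)(\ys_t-z_t)\le P(Z_T)\ys_t-P(Z_t)z_t .
\]
Since $P$ is nondecreasing, summation gives
\[
T\Reg\le\nu TP(Z_T)-\int_0^{Z_T}P(Z)\,dZ .
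\]
If $Z_T\ge\nu T$, the right-hand side is zero. Otherwise, $P(Z_t)=P(0)\le11\Lambda\mathrm e^{-K}/\nu^2$ for all $t$, and \eqref{eq:exp} follows. In this second case, the last condition of the theorem gives $g(v_t)\le P(0)\le\Lambda_0/(\us)^2\le g(\us)$. Then $v_t\ge v_t^\star$ for all $t$, so $\Reg\le0$.
\end{proof}

\begin{remark}
Neither the pacing stage nor the offline optimum depends on $\psi$. Lemma~\ref{lem:curv} also applies to each summand of \eqref{eq:psi}. One run of PaceScale thus satisfies \eqref{eq:main} for every device and every integer $\alpha\ge2$, each with its own $\Lambda$. The order can be chosen after training.
\end{remark}

\subsection{Discussion on Bounds}
We first compare with \eqref{eq:old} on arbitrary sequences, and then turn to fading models.

\begin{corollary}\label{cor:compare}
With $K=0$, PaceScale has zero violation and regret $\mathcal O(1)$ on all sequences. With $K=T^{(\beta-1)/2}$ and $\beta>1$, it has violation $\mathcal O(T^{(\beta-1)/2})$ and regret $\mathcal O(\exp(-T^{(\beta-1)/2}))$. If $\bar b\le b_{\max}$, the constant choice $K=\ln(11\Lambda/\Lambda_0)+2\ln(1+b_{\max}/\nu)$ gives $\Reg\le0$. For bounded $\bar b$, any fixed $K$, and $\lambda\propto T^{-1/2}$, the bound \eqref{eq:conv} is $\mathcal O(T^{-1/2})$.
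\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:vio} and~\ref{thm:main}, with $\us\le\nu+\bar b$ and $\frac1T\sum_tv_t\le\bar b+(K+1)\nu$.
\end{proof}

The first two statements improve \eqref{eq:old} for every $\beta$. The convergence analysis in \cite[Corollary~2]{source} assumes channel gains bounded below, so that $\bar b$ is bounded. It gives the slower rate $\mathcal O(T^{(\beta-2)/2})$ with $1<\beta<2$.

For stationary floors, let $\bar u\ge\nu$ solve $\E(\bar u-b_1)^+=\nu$, and define
\begin{equation}\label{eq:pop}
\bar y_t=(\bar u-b_t)^+,\qquad X=\frac1{\nu T}\sum_t\bar y_t-1,\qquad r(n)=\operatorname{Var}\Big(\frac1n\sum_{t=1}^n\bar y_t\Big).
\end{equation}
By Lemma~\ref{lem:level}, $\bar u/\us$ lies between $1$ and $1+X$.

\begin{corollary}\label{cor:random}
Let $K=0$, so that $\Vio=0$ on every realization.
\begin{enumerate}
\item[(i)] If $b_1,\dots,b_T$ are exchangeable, and in particular if they are i.i.d., then
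\[
\E\Reg\le\frac{2C\Lambda}\nu\cdot\frac{1+\ln T}T .
\]
\item[(ii)] If the floors are stationary, then
\[
\E\Reg\le\frac{C\Lambda}\nu\Big(\frac4{\nu^2T}\sum_{n\le T/2}r(n)+\frac{8\bar u^2}{\nu^4}\,r(T)\Big).
\]
This tends to zero if they are also ergodic.
\item[(iii)] Let the real and imaginary parts of the $M$ channels be independent stationary zero-mean Gaussian processes. Let their correlation coefficients at lag $k$ be at most $\varrho(k)\le1$ in absolute value. If $\sum_k\varrho(k)^2<\infty$, as in Gauss--Markov fading, then $\E\Reg=\mathcal O(\log T/T)$. If $\varrho(k)=\mathcal O(k^{-1/2})$, as in Clarke--Jakes fading with nonzero Doppler frequency, then $\E\Reg=\mathcal O(\log^2T/T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Condition on the multiset of floors, which determines $\us$. The values $\ys_t$ then appear in uniformly random order. They have mean $\nu$ and mean square at most $\nu\us$. Up to sign, $S_t$ is a centered sum of $n_t$ of them, drawn without replacement. Its conditional second moment is therefore at most $n_t\nu\us$. Thus $\E[\Gamma/\us]\le\sum_{t<T}1/(\nu n_t)\le2(1+\ln T)/\nu$, and we apply \eqref{eq:main}.

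(ii) Let $Y_t$ be the average of $\bar y_s-\nu$ over $s\le t$ if $t\le T/2$, and over $s>t$ otherwise. Since $S_T=0$, we have $\nu\delta_t\le|Y_t|+|\us-\bar u|$. If $|X|\le1/2$, then $|\us-\bar u|\le2\bar u|X|$. If $|X|>1/2$, then $2\bar u|X|>\nu$. In both cases,
\[
\nu\min\{1,\delta_t\}\le|Y_t|+2\bar u|X| .
\]
Square this, sum over $t$, and use $\E Y_t^2=r(n_t)$ and $\E X^2=r(T)/\nu^2$. For ergodic floors, $r(n)\to0$ by the mean ergodic theorem.

(iii) The variable $\bar y_t$ is a bounded even function of $2M$ independent Gaussian variables. Its Hermite expansion therefore has no terms of degree one. Normalized Hermite polynomials of degrees $i$ and $j$, evaluated at standard Gaussians with correlation $\varrho$, have inner product $\varrho^i\mathbf 1\{i=j\}$. Hence $|\operatorname{Cov}(\bar y_t,\bar y_{t+k})|\le\varrho(k)^2\operatorname{Var}(\bar y_1)$. This gives $r(n)=\mathcal O(1/n)$ in the first case and $r(n)=\mathcal O(\log(n+1)/n)$ in the second. Apply (ii).
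\end{proof}

\section{Lower Bounds}

The bounds in this section apply to all online algorithms, including randomized ones and those that know the class or the law of the channels. We charge for violation through
\[
\mathcal L\triangleq\Reg+\frac{2\Lambda}{\nu^2}\,\Vio^+ ,
\]
which equals the regret for a feasible algorithm.

Call $D:\{1,2,\dots\}\to(0,\infty)$ a \emph{regular envelope} if $D(1)\le1$, $D(n)$ is nondecreasing, and $D(n)/n$ is nonincreasing. Let $\mathcal C_D$ be the class of floor sequences with $|S_t|\le\nu D(n_t)$ for $0<t<T$, and put
\[
\Gamma_D\triangleq\sum_{n\le T/2}\frac{D(n)^2}{n^2}.
\]
On $\mathcal C_D$ we have $\Gamma\le2\Gamma_D$. Hence PaceScale with $K=0$ has $\mathcal L\le2C\Lambda\Gamma_D/(\nu T)$ there, for all $D$ at once.

\begin{theorem}[Optimality]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ with the following property. For every $T\ge4$, every regular envelope $D$, and every online algorithm, some sequence in $\mathcal C_D$ with floors in $[\nu/2,3\nu/2]$ has
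\[
\E\mathcal L\ge\frac{c\Lambda_0}{\nu}\cdot\frac{\Gamma_D}T .
\]
\item[(ii)] Let the floors be i.i.d.\ and not almost surely constant. Then $\varsigma^2\triangleq\operatorname{Var}(\bar y_1)>0$, and every online algorithm has
\[
\E\mathcal L\ge\frac{\varsigma^2}T\Big(\frac{\Lambda_0}{16\bar u^3}\ln\Big(1+\frac T9\Big)-\frac{2\Lambda}{\nu^3}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The minimax regret of feasible algorithms on $\mathcal C_D$ is thus $\Theta(\Gamma_D/T)$. For $D(n)=n^a$, it is $\Theta(1/T)$ if $0\le a<1/2$, $\Theta(\log T/T)$ if $a=1/2$, and $\Theta(T^{2a-2})$ if $1/2<a\le1$. The case $a=1$ shows that regret and violation cannot both vanish on all sequences, even with gains bounded above and below. The next result shows that \eqref{eq:exp} is the optimal trade-off on arbitrary sequences.

\begin{proposition}\label{prop:exp}
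There are $c_1,c_2>0$, depending only on $\Lambda/\Lambda_0$, such that the following holds for $K\ge0$ and $T\ge c_1\mathrm e^{K/6}$. If an online algorithm has $\E\Vio\le K\nu$ on every sequence, then the supremum of $\E\Reg$ over sequences is at least $c_2\Lambda_0\mathrm e^{-K}/\nu$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\section{Conclusion}

The convergence constraint in private OTA FL can be met exactly, at a privacy cost controlled by the squared unevenness of the offline optimum. One algorithm is order-optimal on every regular envelope class and for every non-constant i.i.d.\ law of the floors, and its regret vanishes under all stationary ergodic fading. On arbitrary channels, its regret falls exponentially in the permitted violation, at the optimal rate. These results are theoretical: the constant $C$ is large and has not been optimized, and we report no experiments. We also leave open whether the second logarithm is necessary under Clarke--Jakes fading.

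\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Preliminary Lemma}
\begin{lemma}\label{lem:mart}
Let the floors be random, and let $u\in[\nu,u_{\max}]$ be a random level, with $u_{\max}$ constant. Let $\{\zeta_t\}$ be a zero-mean martingale with $|\zeta_t|\le u$, for a filtration to which the floors and the decisions are adapted. With $\mu=\Lambda_0/(4u_{\max}^3)$,
\[
T\,\E\mathcal L\ge-\mu\sum_t\E\Big[\zeta_t(u-b_t)^++\frac{\zeta_t^2}2\Big]-\E\sum_t\ell_t(v_t^\star;u).
\]
\end{lemma}
\begin{proof}
Since $\Reg\ge-\psi(\nu)$, we may assume $\E\Vio^+<\infty$. The spendings are then integrable. By Lemma~\ref{lem:curv}, $\psi''\ge\mu$ on $(0,2u]$, so $|g(x)-g(u)|\ge\mu\min\{|x-u|,u\}$. Let $e=v_t-\max\{b_t,u\}$, and note that $e\ge0$ if $b_t>u$. Then
\[
\ell_t(v_t;u)\ge\mu\int_0^{|e|}\min\{x,u\}\,dx=\mu\max_{|\zeta|\le u}\Big(\zeta e-\frac{\zeta^2}2\Big)\ge\mu\Big(\zeta_te-\frac{\zeta_t^2}2\Big).
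\]
Here $e=(v_t-b_t)-(u-b_t)^+$. The martingale property gives
\[
\E\sum_t\zeta_t(v_t-b_t)=\E\Big[\zeta_T\sum_t(v_t-b_t)\Big]=T\,\E[\zeta_T\Vio].
\]
By \eqref{eq:identity}, the claimed lower bound therefore holds for $T\,\E[\Reg+(g(u)-\mu\zeta_T)\Vio]$. Finally, $\mu|\zeta_T|\le g(u)\le\Lambda/\nu^2$, so the coefficient of $\Vio$ lies in $[0,2\Lambda/\nu^2]$.
\end{proof}

\subsection{Proof of Part (i)}
\emph{Amplitudes.} Let $k_1$ be the largest integer with $2^{k_1+2}\le T$. Sums over $k$ run from $0$ to $k_1$ unless indicated. Put $a_0=D(1)$ and $a_k=D(2^k)-D(2^{k-1})$. Regularity gives
\[
\Gamma_D\le\sum_{k=0}^{k_1+1}2^{-k}D(2^k)^2\le3\sum_k2^{-k}D(2^k)^2 .
\]
The sequence $2^{-k/2}D(2^k)$ is the convolution of $2^{-k/2}a_k$ with $2^{-k/2}$, and $(1-2^{-1/2})^{-2}<12$. By Young's inequality, $\Sigma_0\triangleq\sum_k2^{-k}a_k^2\ge\Gamma_D/36$.

Set $\epsilon_k=2^{-k}a_k$ if $2^k\ge\Sigma_0/4$, and $\epsilon_k=0$ otherwise. Since $a_k\le2^k$, we have $\epsilon_k\le1$, and the omitted indices contribute at most $\Sigma_0/2$ to $\Sigma_0$. Over the retained indices, $\sum2^{-k}\le8/\Sigma_0$. With the Cauchy--Schwarz inequality, we obtain
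\[
\Sigma\triangleq\sum_k2^k\epsilon_k^2\ge\frac{\Gamma_D}{72},\qquad\sum_k\epsilon_k\le\sqrt8 .
\]

\emph{Channels.} Let $\xi_k$ be independent uniform signs. On the block $I_k=\{t:2^k\le T-t+1<2^{k+1}\}$, set $b_t=\nu(1+\xi_k\epsilon_k/2)$. Elsewhere, and in particular for $t\le T/2$, set $b_t=\nu$. For every $n\le T/2$,
\[
|\bar b-\nu|\le\frac{\nu D(\lfloor T/2\rfloor)}{2T}\le\frac{\nu D(n)}{4n}\le\frac\nu4 .
\]
Thus $\nu+\bar b$ exceeds every floor, so $\us=\nu+\bar b\le3\nu$ and $\ys_t=\nu+\bar b-b_t$. For $t\le T/2$, we get $|S_t|=t|\bar b-\nu|\le\nu D(t)/4$. For $T/2<t<T$ and $n=T-t$, we get
\[
|S_t|=\Big|\sum_{s>t}(b_s-\bar b)\Big|\le\frac\nu2\sum_{k:\,2^k\le n}a_k+n|\bar b-\nu|\le\frac34\nu D(n).
\]
Every realization therefore lies in $\mathcal C_D$.

\emph{Multipliers.} Reveal $\xi_k$ in the first round of $I_k$, and include the random seed of the algorithm in the initial $\sigma$-field. Let $\zeta_t=\frac\nu8\sum\xi_k\epsilon_k$, summed over the signs revealed by round $t$. This is a zero-mean martingale with $|\zeta_t|\le\nu$. The sign $\xi_k$ occurs in $\zeta_t$ for $2^{k+1}-1\le T/2$ values of $t$. Hence
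\[
-\sum_t\E[\zeta_t\ys_t]=\frac{\nu^2}{16}\sum_k2^k\epsilon_k^2\Big(1-\frac{2^{k+1}-1}T\Big)\ge\frac{\nu^2\Sigma}{32},\qquad\frac12\sum_t\E\zeta_t^2\le\frac{\nu^2\Sigma}{64}.
\]
Lemma~\ref{lem:mart} with $u=\us$ and $u_{\max}=3\nu$ gives $T\,\E\mathcal L\ge\Lambda_0\Sigma/(108\cdot64\,\nu)$. Some choice of the signs attains at least this average. \hfill$\square$

\subsection{Proof of Part (ii)}
If $\varsigma=0$, then $\bar y_1=\nu>0$ almost surely, and $b_1$ is constant. Hence $\varsigma>0$. We apply Lemma~\ref{lem:mart} with $u=u_{\max}=\bar u$ and
\[
\zeta_0=0,\qquad\zeta_t=\zeta_{t-1}-\chi_t\,\frac{\bar y_t-\nu}{T-t+9},\qquad\chi_t=\mathbf 1\Big\{\max_{s<t}|\zeta_s|\le\frac{\bar u}2\Big\}.
\]
Since $|\bar y_t-\nu|\le\bar u$, we have $|\zeta_t|\le\bar u$ and $\E\zeta_T^2\le\bar u^2\sum_{n\ge9}n^{-2}\le\bar u^2/8$. Doob's maximal inequality gives $\E\chi_t\ge1/2$. By orthogonality of the increments,
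\[
-\sum_t\E\Big[\zeta_t\bar y_t+\frac{\zeta_t^2}2\Big]=\varsigma^2\sum_t\E\chi_t\Big(\frac1{T-t+9}-\frac{T-t+1}{2(T-t+9)^2}\Big)\ge\frac{\varsigma^2}4\ln\Big(1+\frac T9\Big).
\]

It remains to bound the offline term. With $X$ as in \eqref{eq:pop}, we have $|\bar u/\us-1|\le|X|$, so $|g(\us)-g(\bar u)|\le2\Lambda|X|/\nu^2$. The differences $\ys_t-\bar y_t$ have a common sign, and their absolute values sum to $\nu T|X|$. Each nonzero integral $\ell_t(v_t^\star;\bar u)$ is over an interval of length $|\ys_t-\bar y_t|$ between $\bar u$ and $\us$. Therefore
\[
\E\sum_t\ell_t(v_t^\star;\bar u)\le\frac{2\Lambda T}\nu\,\E X^2=\frac{2\Lambda\varsigma^2}{\nu^3},
\]
and Lemma~\ref{lem:mart} gives the result. \hfill$\square$

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Let $\mathcal R$ be the supremum of $\E\Reg$, which we may assume finite. Put $\kappa=\Lambda/\Lambda_0$, $g_j=g(\nu j^3)$, and
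\[
j_1=\Big\lceil\big(64\kappa\,\mathrm e^{72\kappa^2+K+2}\big)^{1/6}\Big\rceil .
\]
Choose $c_1$ so that $T\ge3j_1$. Phase $j$ consists of $\lceil T/(3j^2)\rceil$ rounds with floor $\nu j^3$. The phases are presented in the order $j=j_1,\dots,1$, and together they occupy at most $0.55T+j_1\le T$ rounds. Let $s_j$ be the expected spending of the algorithm in phase $j$. It does not depend on what follows that phase, and $\sum_js_j\le(K+1)\nu T$.

Consider the sequence that stops after phase $j$ and gives all remaining rounds a floor $b_\infty$. Call $\sum_t(\psi(b_t)-\psi(v_t))$ the gain of a schedule. Spreading the budget evenly over phase $j$ keeps the noise there below $\nu(j+1)^3$, so the optimum gains at least $\nu Tg_{j+1}$. By convexity, the expected gain of the algorithm is at most $U_j+T\psi(b_\infty)$, where $U_j=\sum_{i\ge j}g_is_i$. Letting $b_\infty\to\infty$ gives
\[
U_j\ge T(\nu g_{j+1}-\mathcal R).
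\]
With the convention $1/g_0=0$, we have $\sum_js_j=\sum_jU_j(1/g_j-1/g_{j-1})$, and these coefficients are nonnegative. Substituting the bound on $U_j$ and summing by parts yields
\begin{equation}\label{eq:abel}
K+1\ge\sum_{j=1}^{j_1-1}\frac{g_{j+1}-g_{j+2}}{g_j}-\frac{\mathcal R}{\nu g_{j_1}} .
\end{equation}

Let $\omega_j=\ln(g_j/g_{j+1})$. Lemma~\ref{lem:curv} gives $\psi''(v)/g(v)\le2\kappa/v$ for $v\ge\nu$, so $0\le\omega_j\le6\kappa/j$. The $j$-th summand in \eqref{eq:abel} is
\[
\mathrm e^{-\omega_j}(1-\mathrm e^{-\omega_{j+1}})\ge\omega_{j+1}(1-\omega_j-\omega_{j+1})\ge\omega_{j+1}-\frac{72\kappa^2}{j(j+1)} .
\]
The sum is therefore at least
\[
\ln\frac{g_2}{g_{j_1+1}}-72\kappa^2\ge\ln\frac{j_1^6}{64\kappa}-72\kappa^2\ge K+2 .
\]
It follows that $\mathcal R\ge\nu g_{j_1}\ge\Lambda_0/(\nu j_1^6)\ge c_2\Lambda_0\mathrm e^{-K}/\nu$. \hfill$\square$

\end{document}
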